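# An Asymptotically Tight Worst-Case Bound for Escaping Disjoint Rectangles, with Application to PCB Layer Counts

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we determine the best density that any algorithm for the Rectangle Escape Problem (REP) can guarantee on $n$ disjoint rectangles, up to a lower-order term. A diamond-shaped instance forces density $\sqrt{n/8}-O(1)$. We prove that no instance is asymptotically worse, even if routing layers are counted instead of density: any $n$ disjoint rectangles can be escaped, in polynomial time, on $\sqrt{n/8}+O(n^{1/6}\log^{2/3}n)$ layers. The two measures agree in the worst case although they can differ on a single instance, and we construct disjoint instances that need twice as many layers as their optimal density. The matching bounds extend to inputs of bounded overlap, to two adjacent or three escape directions, and to every list of bounded integer weights that agree in opposite directions, provided that a bus may use nonconsecutive layers.**

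## I. Introduction

An instance of the Rectangle Escape Problem (REP) consists of axis-parallel rectangles inside a rectangular region $R$. Every rectangle must be stretched left, right, up or down until it meets the boundary of $R$. The aim is to minimize the density, which is the largest number of stretched rectangles over one point. For example, center a unit square at each integer point with $|i|+|j|\le 2d-1$. There are $8d^2-4d+1$ squares, and every escape covers one of the $8d-4$ points with $|i|+|j|=2d-1$. Hence the density exceeds $d$, whichever directions are chosen.

Ma, Kong, Wong and Young [1] introduced REP as a model of bus escape routing on printed circuit boards (PCBs). Buses whose escapes intersect need different layers, and density serves there as an estimate of the number of layers. They gave a 4-approximation by Linear Programming (LP) rounding, which also handles weights and restricted directions. Ahmadinejad et al. [2] proved hardness of approximation below $3/2$ and gave a randomized $(1+\varepsilon)$-approximation for instances with a large optimum. Exact and parameterized algorithms appear in [3]–[5]. For individual pins in a full array, Wang, Shi and Cheng [6] studied layer counts through flow bottlenecks.

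To our knowledge, earlier work does not determine what density, or how many layers, can be guaranteed for a given list of buses. For disjoint rectangles, $2\sqrt n$ layers are easily seen to suffice. While some horizontal line crosses more than $\sqrt n$ unrouted rectangles, send them up on one layer, and then send the rest to the right. This is $4\sqrt2$ times the bound from the diamond. We close this gap.

The results of this paper are the following:

- On $n$ disjoint unweighted rectangles, the worst-case density and the worst-case number of layers are both $(1+o(1))\sqrt{n/8}$. A polynomial-time algorithm attains this bound.
- For every list of bounded integer weights that agree in opposite directions, both worst cases are $(1+o(1))\sqrt{\Delta A/(2q)}$. Here $A$ sums the products of horizontal and vertical weights, $\Delta$ is a fixed bound on the input overlap, and $q\ge1$ counts the allowed pairs of a horizontal and a vertical direction. The layers of one bus need not be consecutive.
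- For every even $k\ge2$, some disjoint unweighted instance has a solution of density at most $k$ but none on fewer than $2k$ layers. Thus even exact density minimization can underestimate the layer count by a factor of two.

The closest precedent for the last result is a family of Correa et al. [7], built for a piercing problem. Read as an REP instance, it has density 2 and needs 4 layers, but its rectangles overlap and already reach the boundary. Ours are disjoint and free to choose their directions.

Section II gives the definitions, Section III proves the lower bounds, and Section IV presents the algorithm. Section V concludes.

## II. Problem Definition

Rectangles are open, so touching is not overlapping. We write $r=I_r\times J_r$. The *escape* of $r$ is the stretched rectangle, including $r$ itself.

Each rectangle has a weight $u_r$ for escaping up or down and a weight $v_r$ for escaping left or right. These are integers between 1 and $w$. This is the weighted REP of [1], restricted to equal weights in opposite directions. The *density* of a solution is the largest total weight of the escapes over one point. The unweighted case is $w=1$.

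**LAYERED REP**

INSTANCE: An integer $k$, a region $R$, and a set $S$ of $n$ weighted rectangles in $R$.

QUESTION: Can each rectangle be given a direction, and as many of $k$ layers as its weight in that direction, so that intersecting escapes share no layer?

A solution on $k$ layers has density at most $k$. We use the following parameters.

- The *size* of a set $S'$ is $A(S')=\sum_{r\in S'}u_rv_r$, and $A=A(S)$.
- The instance has *overlap* at most $\Delta$ if no point lies in more than $\Delta$ input rectangles.
- All rectangles have the same allowed directions, including at least one horizontal and one vertical direction. By reflection, we assume that up and right are allowed. Let $q\in\{1,2,4\}$ be the number of allowed horizontal directions times the number of allowed vertical ones.

Finally, put
$$F=\sqrt{\frac{\Delta A}{2q}}.$$
For disjoint unweighted rectangles with four directions, $F=\sqrt{n/8}$.

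## III. Proof of the Lower Bounds

### A. The Diamond

Fix $\Delta$, the allowed directions, and any list of weights. Give $r$ width $v_r$ and height $u_r$, so that the total area is $A$. Put
$$\rho_0=\sqrt{\frac{2A}{q\Delta}},\qquad \rho=\rho_0+3w,\qquad \Theta=\{(x,y):x,y>0,\ x+y<\rho\}.$$
We pack the triangle $\Theta$ by the shelf method of Coffman et al. [8].

*Lemma 1:* The rectangles can be divided into $q\Delta$ groups, each of which fits in $\Theta$ without overlap.

*Proof:* It suffices to pack, from any subcollection, either everything or area at least $\rho_0^2/2=A/(q\Delta)$.

Sort the rectangles by nonincreasing height and place them in this order on shelves. Shelf $i$ has floor $y_i$, where $y_1=0$. Its height $\eta_i$ is that of its first rectangle, and $y_{i+1}=y_i+\eta_i$. We open the shelf only if $y_i<\rho-2w$, and fill it from $x=0$ until the next rectangle would make its width exceed $\rho-y_i-w$. The first rectangle always fits, and all placed rectangles lie in $\Theta$.

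Suppose rectangles remain after the last shelf $m$. Let $\eta_{m+1}$ be the height of the first of them, and let $y_{m+2}=y_{m+1}+\eta_{m+1}$. Shelf $i$ is filled to width greater than $\rho-2w-y_i$ by rectangles of height at least $\eta_{i+1}$. Their area is therefore at least
$$\int_{y_{i+1}}^{y_{i+2}}\max(\rho-2w-y,0)\,dy.$$
Since $y_2\le w$ and $y_{m+1}\ge\rho-2w$, the total is at least $(\rho-3w)^2/2$. ■

Each allowed pair of a horizontal and a vertical direction specifies a quadrant. Reflect $\Theta$ into each of these $q$ quadrants, and superimpose $\Delta$ groups in each copy. With $R=(-2\rho,2\rho)^2$, this gives an instance of overlap at most $\Delta$.

*Lemma 2:* Every solution of this instance has density at least $A/(q\rho)$.

*Proof:* Let $\mu$ be length divided by $\sqrt2$ on the $q$ hypotenuses. Its total mass is $q\rho$. An allowed vertical escape of $r$ crosses the hypotenuses over its whole width, so it covers mass at least $v_r$ with weight $u_r$. An allowed horizontal escape covers mass at least $u_r$ with weight $v_r$. Hence the integral of the pointwise density with respect to $\mu$ is at least $A$. ■

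We have
$$\frac{A}{q\rho}=\frac{\Delta\rho_0^2}{2(\rho_0+3w)}\ge\frac{\Delta(\rho_0-3w)}2=F-\frac32\Delta w,$$
so the two lemmas give the following.

*Theorem 1:* For every list of weights and set of directions as in Section II, and every integer $\Delta\ge1$, there is an instance of overlap at most $\Delta$ in which every solution has density at least $F-\frac32\Delta w$.

### B. Density versus Layers

A density bound alone does not give the same bound on layers. To show this, we take unit weights and four directions, and fix an even $k\ge2$.

The gadget below unfolds an adaptive adversary into one instance, as in [9]. Its rows of siblings follow the tree construction of Pach, Tardos and Tóth [10]. For an open box $Q$, let $G_0(Q)$ be empty, and build $G_j(Q)$ as follows.

1) Divide $Q$ into $4k$ columns, and divide each column into an upper, a middle and a lower part.
2) Make each middle part an input rectangle, called a *bar of level $j$*.
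3) In each column, build $G_{j-1}$ in the left half of the upper part and again in the right half of the lower part.

The bars are disjoint, and a vertical line meets at most one bar of each level. Call $G_k(Q)$ a *vertical gadget*. Exchanging the axes gives a *horizontal gadget*.

Let $N$ be sufficiently large in terms of $k$. For $0\le i,j<N$ and $t\in\{0,1\}$, take the unit box with lower left corner
$$\bigl(2(Ni+j)+t,\ 2(Nj+i)+t\bigr).$$
Place a vertical gadget in it if $t=0$, and a horizontal gadget if $t=1$. Different boxes have disjoint projections on both axes. A box with smaller $i$ is further left, and a box with smaller $j$ is lower. Let $R$ contain all the boxes.

*Lemma 3:* This instance has a solution of density at most $k$.

*Proof:* In vertical gadgets, send odd levels up and even levels down. In horizontal gadgets, send odd levels right and even levels left. A point inside a box is covered only by escapes from that box, and by at most $k$ of them. Any other point is covered by at most $k/2$ vertical and $k/2$ horizontal escapes. ■

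*Lemma 4:* Every solution of this instance uses at least $2k$ layers.

*Proof:* Suppose fewer are used. We first show by induction that each $G_j(Q)$ contains $j$ vertically escaping bars whose escapes share a point of $Q$. The case $j=0$ is trivial. For $j\ge1$, the bars of level $j$ that go left have pairwise intersecting escapes, so there are fewer than $2k$ of them. The same holds for those that go right. Hence one of the $4k$ bars escapes vertically. It covers one of the two smaller boxes in its column, and we apply induction in that box.

Choose $k$ such bars in every vertical gadget, and likewise $k$ horizontally escaping bars in every horizontal gadget. The *signature* of $(i,j)$ is $(\Lambda_t,\Lambda_b,\Lambda_l,\Lambda_r)$, the sets of layers used by its chosen bars going up, down, left and right. We have
$$|\Lambda_t\cup\Lambda_b|=|\Lambda_l\cup\Lambda_r|=k.$$

There are at most $C=2^{8k}$ signatures. For each $i$, two of the values $j=0,\dots,C$ have the same signature. If $N>C\binom{C+1}2$, two values of $i$ give the same pair and the same signature. Thus there are $i<i'$ and $j<j'$ for which all four positions have one signature.

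An upward escape from $(i,j)$ crosses every leftward escape from $(i',j')$, so $\Lambda_t\cap\Lambda_l=\emptyset$. The other three ordered pairs of opposite corners give
$$\Lambda_t\cap\Lambda_r=\Lambda_b\cap\Lambda_l=\Lambda_b\cap\Lambda_r=\emptyset.$$
So at least $2k$ layers are used, a contradiction. ■

*Theorem 2:* For every even $k\ge2$, there is a disjoint unweighted instance with four allowed directions that has optimal density at most $k$ and needs at least $2k$ layers.

## IV. The Algorithm

We now show that Theorem 1 is asymptotically tight, even for layers. An LP divides the rectangles between the two axes. A recursive partition then lets horizontal and vertical escapes reuse the same layers. Throughout this section, the overlap is at most $\Delta$, and
$$e=14w(\lfloor\log_2n\rfloor+1),\qquad E=e+\Delta w.$$

### A. Loads and Cuts

The *vertical load* of a set $V$ is $\max_x\sum_{r\in V:\,x\in I_r}u_r$. The *horizontal load* is defined in the same way from $J_r$ and $v_r$.

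A set of vertical load at most $k$ can escape vertically on $k$ layers. Process its rectangles in order of their left sides. All earlier rectangles whose projections meet $I_r$ cover the points just to the right of the left end of $I_r$. They hold at most $k-u_r$ layers, so $u_r$ layers are free. The horizontal case is symmetric.

*Lemma 5:* Suppose $A(S')\le A_1+A_2$, where $A_1,A_2\ge0$. There is a horizontal line such that the rectangles of $S'$ below it have size at most $A_1$, those above it have size at most $A_2$, and those it crosses have vertical load at most $\Delta w$. The same holds with the axes exchanged.

*Proof:* If $A(S')\le A_1$, take a line above all the rectangles. Otherwise, let $t$ be the least height such that the rectangles with top side at most $t$ have size greater than $A_1$. Put the line just below $t$, above all smaller side coordinates. Rectangles below it have top side less than $t$, and rectangles above it have top side greater than $t$. This gives both size bounds. Crossed rectangles whose projections contain a common $x$ share a point of the line, so there are at most $\Delta$ of them. ■

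### B. LP Formulation and Rounding

Let $p_r$ be the extent to which $r$ escapes vertically. For positive integers $a,b$, consider
$$\begin{aligned}
\sum_{r\in S':\,x\in I_r}u_rp_r&\le a &&\forall x,\\
\sum_{r\in S':\,y\in J_r}v_r(1-p_r)&\le b &&\forall y,\\
0\le p_r&\le1 &&\forall r\in S'.
\end{aligned}$$
There are only $O(n)$ distinct constraints.

*Lemma 6:* If $\Delta A(S')\le4ab$, this LP is feasible.

*Proof:* Otherwise, LP duality gives nonnegative, finitely supported measures $\xi$ and $\zeta$ on the two axes, with total masses $X$ and $Y$, such that
$$\sum_r\min\{u_r\xi(I_r),\,v_r\zeta(J_r)\}>aX+bY.$$
The product $\xi(I_r)\zeta(J_r)$ is the mass of $r$ under $\xi\times\zeta$. The overlap bound therefore gives $\sum_r\xi(I_r)\zeta(J_r)\le\Delta XY$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}
\sum_r\min\{u_r\xi(I_r),\,v_r\zeta(J_r)\}
&\le\sum_r\sqrt{u_rv_r}\,\sqrt{\xi(I_r)\zeta(J_r)}\\
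&\le\sqrt{A(S')\,\Delta XY}\\
&\le2\sqrt{abXY}\le aX+bY,
\end{aligned}$$
a contradiction. ■

We round by a standard argument from discrepancy theory, in the manner of [11], [12].

*Lemma 7:* If $\Delta A(S')\le4ab$, then $S'$ can be split in polynomial time into a set $V$ of vertical load at most $a+e$ and a set $H$ of horizontal load at most $b+e$.

*Proof:* Start from a feasible $p$. Sort the rectangles in four orders, by their left, right, bottom and top sides.

Suppose $f>0$ variables are fractional, and freeze the others. In each order, group the fractional variables into consecutive blocks of eight, leaving at most seven at the end. Require $\sum u_rp_r$ to keep its value on each block of the first two orders, and $\sum v_rp_r$ on each block of the last two. These are at most $f/2$ equations. Move to a vertex of the nonempty polytope they define in $[0,1]^f$. At most $f/2$ variables remain fractional.

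A prefix of an order contains whole blocks and at most seven other unfrozen variables, so its weighted sum changes by at most $7w$. The rectangles with $x\in I_r$ are those with left side less than $x$, minus those with right side at most $x$. Their weighted sum thus changes by at most $14w$. The same holds for each $y$.

After at most $\lfloor\log_2n\rfloor+1$ rounds, $p$ is integral. Take $V=\{r:p_r=1\}$ and $H=S'\setminus V$. ■

### C. Escaping toward a Corner

Lemma 7 routes size about $c^2/\Delta$ on $c$ layers by reserving half of them for each axis. We now double this capacity, using only the directions up and right.

A *main* layer may carry escapes in both directions. A *spare vertical* or *spare horizontal* layer carries only escapes of that kind. Fix an integer $s\ge1$, and define
$$K(c)=2c\max(c-s,0),$$
$$g_0=h_0=0,\qquad g_\ell=2h_{\ell-1}+E,\qquad h_\ell=g_{\ell-1}+E.$$
The recursion alternates its first cut between the axes, as in a k-d tree [13]. This keeps the number of spare layers small.

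*Lemma 8:* Let $c\ge1$ and $\ell\ge0$ be integers with $c\le2^\ell s$. If $\Delta A(S')\le K(c)$, then $S'$ can escape up and right on $c$ main layers, $g_\ell$ spare vertical layers and $h_\ell$ spare horizontal layers. The same holds with $g_\ell$ and $h_\ell$ exchanged.

*Proof:* The two assertions are equivalent by exchanging the axes. We use induction on $\ell$. If $c\le s$, then $S'$ is empty, and this covers $\ell=0$.

Otherwise, put $c_1=\lfloor c/2\rfloor$ and $c_2=\lceil c/2\rceil$. Both lie between 1 and $2^{\ell-1}s$, and
$$K(c)=2c^2-2cs\le4c_1c_2+K(c_1)+K(c_2).$$
By Lemma 5, we can cut $S'$ with a horizontal line, and then cut the part below it with a vertical line, to obtain:

- a set $S_{\rm top}$ above the horizontal line, with $\Delta A(S_{\rm top})\le K(c_2)$;
- a lower left set $S_{\rm left}$, with $\Delta A(S_{\rm left})\le4c_1c_2$;
- a lower right set $S_{\rm right}$, with $\Delta A(S_{\rm right})\le K(c_1)$;
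- the two sets of crossed rectangles.

Split the main layers into sets $P_1$ and $P_2$ of sizes $c_1$ and $c_2$. Route as follows, using new spare layers unless stated otherwise.

1) Send the rectangles crossed by the first cut up, on $\Delta w$ spare layers. Send those crossed by the second cut right, on $\Delta w$ spare layers.
2) Split $S_{\rm left}$ into $V$ and $H$ by Lemma 7, with $a=c_1$ and $b=c_2$. Send $V$ up on $P_1$ and $e$ spare layers. Send $H$ right on $P_2$ and $e$ spare layers.
3) Route $S_{\rm right}$ by induction on $P_1$, with $h_{\ell-1}$ spare vertical and $g_{\ell-1}$ spare horizontal layers.
4) Route $S_{\rm top}$ by induction on $P_2$, with $h_{\ell-1}$ new spare vertical layers and the *same* spare horizontal layers as in step 3.

Layers are shared between steps in three ways, and none creates a conflict.

- On $P_1$, escapes from $V$ stay left of the vertical line, while escapes from $S_{\rm right}$ stay right of it.
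- On $P_2$, escapes from $H$ stay below the horizontal line, while escapes from $S_{\rm top}$ stay above it.
- On the shared spare layers, the rightward escapes from $S_{\rm right}$ and $S_{\rm top}$ are separated by the horizontal line.

We have used $2h_{\ell-1}+E$ spare vertical and $g_{\ell-1}+E$ spare horizontal layers. ■

For $\ell\ge2$, the recurrence gives $g_\ell+3E=2(g_{\ell-2}+3E)$. Since $g_0=0$ and $g_1=E$, we get $g_\ell+3E\le3E\cdot2^{\ell/2}$ for all $\ell$. Consequently,
$$g_\ell+h_\ell\le6E\cdot2^{\ell/2}.\qquad\langle1\rangle$$

### D. Summary of the Algorithm

```
ALGORITHM CORNERESCAPE(S):
  1. If down is allowed, halve the size by a horizontal cut.
     Send the crossed rectangles up.
  2. If left is allowed, halve each part by its own vertical cut.
     Send the crossed rectangles right.
  3. Route each of the q remaining sets toward its own corner
     by Lemma 8, using the same layers for all q sets.
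```

*Theorem 3:* Every instance as in Section II with overlap at most $\Delta$ can be escaped on at most
$$F+10(E^2F)^{1/3}+14E$$
layers, in time polynomial in $n$, $w$ and $\Delta$.

*Proof:* Steps 1 and 2 use Lemma 5, and each takes $\Delta w$ layers of its own. If step 2 cuts two parts, their crossed sets can share layers because the horizontal cut separates them.

Each remaining set $S'$ has size at most $A/q$, so $\Delta A(S')\le2F^2$. Its escapes move away from or parallel to the cuts that bound it. Hence escapes from different sets do not intersect.

Take $s=\lceil(E^2F)^{1/3}\rceil$ and $c=\lceil F\rceil+s$, so that $K(c)\ge2F^2$. Let $\ell$ be least with $c\le2^\ell s$. Then
$$2^\ell\le\frac{2c}s\le\frac{2F}s+4.$$
By Lemma 8, suitably reflected, and $\langle1\rangle$, the number of layers is at most
$$\begin{aligned}
c+6E\bigl(\sqrt{2F/s}+2\bigr)+2\Delta w
&\le F+(1+6\sqrt2)(E^2F)^{1/3}+12E+2\Delta w+2\\
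&\le F+10(E^2F)^{1/3}+14E.
\end{aligned}$$
The recursion has $O(c)$ calls, and each takes polynomial time. ■

Theorems 1 and 3 match asymptotically whenever $w(\Delta+\log n)=o(F)$. This holds for fixed $w$ and $\Delta$, since $A\ge n$.

*Corollary 1:* Fix $w$ and $\Delta$. For every list of $n$ weight pairs and set of directions as in Section II, the largest optimal density and the largest optimal number of layers, over instances of overlap at most $\Delta$, are both
$$\sqrt{\frac{\Delta A}{2q}}+O(n^{1/6}\log^{2/3}n).$$
For disjoint unweighted rectangles, the leading term is $\sqrt{n/2}$ with two adjacent directions, $\sqrt{n/4}$ with three directions, and $\sqrt{n/8}$ with four.

We also obtain the worst case of the single-layer selection problem of Kong et al. [14], in which unselected buses are ignored.

*Corollary 2:* With four directions, any $n$ disjoint unweighted rectangles include $(1-o(1))\sqrt{8n}$ that have pairwise disjoint escapes. Some instances include no more than $\sqrt{8n}+12$.

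*Proof:* For the first claim, take the fullest layer in Theorem 3. For the second, use the instance of Lemma 2. Each escape covers mass at least 1, and the total mass is $4\rho=\sqrt{8n}+12$. ■

## V. Concluding Remarks

No algorithm for REP can guarantee a density asymptotically below $\sqrt{n/8}$ on $n$ disjoint unweighted rectangles. This limit is attained, to first order, even as a number of layers. The worst cases of the two measures thus agree, although Theorem 2 separates them on individual instances.

These are absolute bounds, and they do not change the approximation ratio of [1]. The upper bound is also asymptotic: its error term dominates at the sizes tested in [1], and we report no experiments.

We leave two questions open. The first is whether the error term for disjoint unweighted rectangles can be made constant. The second is the largest ratio of optimal layers to optimal density. Theorem 2 shows that it is at least 2, and giving each direction its own layers shows that it is at most 4.
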